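\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Orth}{\mathbb R^N_{+,*}}
\newcommand{\Sph}{\mathcal S}

\begin{document}

\title[A short proof of stability]{A short proof of stability for birth-and-death processes with smooth $0$-homogeneous drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider irreducible birth-and-death processes on $\Z_+^N$ with bounded $0$-homogeneous rates. A theorem of Jonckheere and Shneer states that such a process is positive recurrent if its drift is $C^1$ away from the origin and the associated differential equation carries the unit sphere to $0$ in bounded time. We prove it with an explicit Lyapunov function whose derivative along the drift is computed in one line. No fluid limit, decay estimate or smoothing by convolution is needed.

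Under the same assumptions, the hitting time of $0$ of the differential equation is a Lyapunov function in the multi-step sense. It is one in the one-step sense when it is $C^1$, but not in general.

We also give a short proof, in dimension $2$, of the geometric stability condition proposed by the same authors for discontinuous drifts. In higher dimensions this condition, as stated in their preprint, is not sufficient.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be an irreducible birth-and-death process on $\Z_+^N$ whose rates are bounded and depend on the state only through its direction. Such processes model networks in which capacity is shared according to the proportions of the customer classes. Write $\delta$ for the drift of $X$. The basic stability theorem for this model is \cite[Theorem 1]{JS}.\footnote{All references to \cite{JS} are to the 2009 arXiv text. We have not compared it with the journal version.} It says that if $\delta$ is $C^1$ away from the origin, and the solutions of $\dot u=\delta(u)$ started on the unit sphere reach $0$ in bounded time, then $X$ is positive recurrent and the hitting time $x\mapsto T_x$ of $0$ is a Lyapunov function.

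The usual way to such a result is through fluid limits \cite{Dai,Robert}. One shows that the rescaled process converges, identifies the limit with a solution of the differential equation, and applies a multi-step form of Foster's criterion. For chains like ours this is carried out in \cite[Theorem 1.8]{FMMP}.

A second way is to obtain a Lyapunov function for the deterministic system from a converse theorem and transfer it to the process, as in \cite{DW} for reflected Brownian motion and \cite{Sch} for queueing networks. For homogeneous vector fields a smooth homogeneous function is supplied by \cite{Rosier}. The work then lies in the converse theorem.

The argument of \cite{JS} avoids both by applying Foster's criterion to $T$ itself. It needs $T$ to be differentiable, and infers this from uniform convergence of differentiable approximations. That inference is not valid. In Example~\ref{ex:cusp} below, $T$ has a cusp and its mean drift tends to $+\infty$ along a ray.

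\medskip

Our contribution is a proof that keeps the directness of \cite{JS} and needs no regularity of $T$. We run the trajectory from $x$ with a clock $\tau_x(s)$ which slows down near the origin and never reaches $T_x$. The Lyapunov function is the average of this clock over a long interval:
\[
F_L(x)=\frac1L\int_0^L\tau_x(s)\,ds .
\]
It is $C^1$ because it involves only a piece of trajectory that stays away from $0$, and it satisfies the exact identity
\[
\langle\nabla F_L(x),\delta(x)\rangle=-1+\frac{\tau_x(L)}{L|x|}.
\]
The trivial bound $\tau_x(L)<T_x$ finishes the argument. Beyond calculus, we use only Foster's criterion in its original form and the differentiability of a flow, both of which are also used in \cite{JS}.

The ingredients are classical. The first-order expansion in Lemma~\ref{lem} and the idea of starting from $T$ come from \cite{JS}. Rescaling time to change the degree of a homogeneous field is standard. Integrals along trajectories go back to Massera \cite{Massera}, and the closest constructions are their finite-horizon versions \cite[Theorem 4.14]{Khalil}, \cite{DL,EUMP}. These rest on showing that trajectories have contracted by the end of the horizon. Taking a Ces\`aro mean, a device familiar from ergodic theory, removes that step; see \cite[Proposition B.2]{LCA} for a related construction in discrete time. We know of no earlier proof of the theorem along these lines.

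\medskip

Section~\ref{sec:model} fixes the model and the two quoted facts. Section~\ref{sec:smooth} proves positive recurrence and then shows in which sense $T$ is a Lyapunov function. The remaining sections are complements. Section~\ref{sec:disc} proves the criterion \cite[Theorem 3]{JS} for discontinuous drifts when $N=2$. Section~\ref{sec:ex} contains counterexamples showing why certain statements of \cite{JS} cannot be kept literally, and Section~\ref{sec:concl} concludes.

\section{The model}\label{sec:model}

Let $N\ge2$, let $|\cdot|$ be the Euclidean norm, and put $\Orth=\R_+^N\setminus\{0\}$ and $\Sph=\{x\in\R_+^N:|x|=1\}$. A function $f$ on $\Orth$ is \emph{$k$-homogeneous} if $f(Kx)=K^kf(x)$ for all $K>0$. We call it $C^1$ if it extends to a $C^1$ function on an open neighborhood of $\Orth$ in $\R^N\setminus\{0\}$. The origin has to be left out, since a $0$-homogeneous function that is continuous at $0$ is constant.

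Throughout, $X$ is an irreducible Markov process on $\Z_+^N$ with rates
\[
q(x,x+e_i)=\lambda_i(x),\qquad q(x,x-e_i)=\phi_i(x).
\]
The functions $\lambda_i,\phi_i$ are non-negative, bounded and $0$-homogeneous on $\Orth$, and $\phi_i(x)=0$ when $x_i=0$. We write $\Lambda$ for a bound on the total jump rate and $\delta=\lambda-\phi$ for the drift. In \cite{JS} only $\delta$ is declared bounded, but bounded rates are used in the expansion (4) there and are invoked explicitly in the proof of Theorem 4. Boundedness is automatic when the rates are continuous on $\Orth$.

For $F:\Z_+^N\to\R_+$ let
\[
\Delta F(x)=\sum_yq(x,y)\big(F(y)-F(x)\big).
\]
We call $F$ a \emph{(one-step) Lyapunov function} if $F(x)\to\infty$ as $|x|\to\infty$ and $\limsup_{|x|\to\infty}\Delta F(x)<0$. We quote two facts.

\begin{itemize}
\item \emph{Foster's criterion.} If there is a Lyapunov function, then $X$ is positive recurrent (\cite[Theorem 2.2.3]{FMM}, applied to the uniformized chain).
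\item \emph{Differentiability of flows.} For a $C^1$ vector field on an open set $U\subset\R^N$, solutions are unique, and the maximal flow is a $C^1$ map defined on an open subset of $\R\times U$ \cite[Chapter 15]{HS}.
\end{itemize}

The next lemma passes from the vector field to the process. It requires no regularity of $\delta$. Functions that are $1$-homogeneous are given the value $0$ at the origin.

\begin{lemma}\label{lem}
Let $F$ be positive, $1$-homogeneous and $C^1$ on $\Orth$, with $\langle\nabla F,\delta\rangle\le-c$ for some $c>0$. Then $\limsup_{|x|\to\infty}\Delta F(x)\le-c$, and $F$ is a Lyapunov function.
\end{lemma}

\begin{proof}
We have $F(x)\ge|x|\min_{\Sph}F\to\infty$. The gradient $\nabla F$ is $0$-homogeneous and uniformly continuous on $\Sph$, so its oscillation on $\{y\in\R^N_+:|y-x|\le1\}$ tends to $0$ as $|x|\to\infty$. By the mean value theorem, $F(y)-F(x)=\langle\nabla F(x),y-x\rangle+o(1)$ for the neighbors $y$ of $x$. Summing against the bounded rates gives $\Delta F(x)=\langle\nabla F(x),\delta(x)\rangle+o(1)$.
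\end{proof}

\section{Smooth drift}\label{sec:smooth}

\subsection{Stability conditions}

Consider, in the orthant, the equation
\begin{equation}\label{ode}
\frac{d}{dt}u(t)=\delta(u(t)),\qquad u(0)=x .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\delta$ is $C^1$ on $\Orth$, that for each $x\in\Sph$ a solution $u^x$ of \eqref{ode} first reaches $0$ at a finite time $T_x$, and that $M=\sup_{x\in\Sph}T_x<\infty$. Then $X$ is positive recurrent. More precisely, for every $L>M$ the function $F_L$ defined in \eqref{F} is a Lyapunov function, with
\[
\limsup_{|x|\to\infty}\Delta F_L(x)\le-1+M/L .
\]
\end{theorem}

\begin{proof}
Since $Ku^x(t/K)$ solves \eqref{ode} from $Kx$, the solution $u^x$ and the time $T_x$ are defined for all $x\in\Orth$, and $T_x\le M|x|$. Set $u^x=0$ after $T_x$, and define the clock $\tau_x$ by
\[
\tau_x'(s)=|u^x(\tau_x(s))|,\qquad\tau_x(0)=0 .
\]
This scalar equation has a Lipschitz right-hand side, because $\delta$ is bounded, and $T_x$ is an equilibrium. Hence $\tau_x$ is defined for all $s\ge0$, and
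\begin{equation}\label{clock}
0\le\tau_x(s)<T_x\le M|x| .
\end{equation}
So $y^x(s)=u^x(\tau_x(s))$ stays in $\Orth$, where it solves $y'=|y|\,\delta(y)$. This vector field is $C^1$ and $1$-homogeneous. Therefore $y^x(s)$ is $C^1$ in $(s,x)$, and uniqueness gives $y^{Kx}=Ky^x$ and $y^{y^x(h)}(s)=y^x(s+h)$. As $\tau_x(s)=\int_0^s|y^x(r)|\,dr$, the function
\begin{equation}\label{F}
F_L(x)=\frac1L\int_0^L\tau_x(s)\,ds=\int_0^L\Big(1-\frac sL\Big)|y^x(s)|\,ds
\end{equation}
is positive, $1$-homogeneous and $C^1$, and for $h\ge0$
\[
F_L(y^x(h))=\frac1L\int_0^L\big(\tau_x(s+h)-\tau_x(h)\big)\,ds .
\]
Differentiating at $h=0$ gives $|x|\,\langle\nabla F_L(x),\delta(x)\rangle=\tau_x(L)/L-|x|$. By \eqref{clock},
\[
\langle\nabla F_L(x),\delta(x)\rangle\le-1+M/L<0 .
\]
Lemma~\ref{lem} and Foster's criterion complete the proof.
\end{proof}

\subsection{The hitting time as a Lyapunov function}

It remains to treat the clause of \cite[Theorem 1]{JS} about $T$ itself. By uniqueness of solutions away from $0$, the function $T$ is $1$-homogeneous and
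\begin{equation}\label{dp}
T_{u^x(t)}=T_x-t,\qquad0\le t\le T_x .
\end{equation}
We write $T(x)$ for $T_x$ when convenient, and $X^x$ for the process started at $x$.

\begin{theorem}\label{thm:T}
Under the assumptions of Theorem~\ref{thm:main} the following hold.
\begin{enumerate}
\item[(i)] For $L>M$ we have $(1-M/L)\,T\le F_L\le T$. In particular, $T$ is continuous and $T_x\to\infty$ as $|x|\to\infty$.
\item[(ii)] Let $\sigma$ be the time of jump number $\lfloor|x|/2\rfloor$ of $X^x$. For every $\varepsilon>0$ and all sufficiently large $|x|$,
\[
E\,T(X^x(\sigma))-T(x)\le-(1-\varepsilon)\,E\sigma .
\]
\item[(iii)] If $T$ is $C^1$ on $\Orth$, then $T$ is a one-step Lyapunov function.
\end{enumerate}
\end{theorem}

The inequality in (ii) is the drift condition of the multi-step Foster criterion; see \cite[Chapter 8]{Robert}.

\begin{proof}
(i) By \eqref{clock} and \eqref{dp},
\[
0\le T_x-\tau_x(s)=T_{y^x(s)}\le M|y^x(s)|=M\tau_x'(s).
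\]
Averaging over $[0,L]$ gives $0\le T_x-F_L(x)\le M\tau_x(L)/L\le MT_x/L$. Thus $F_L\to T$ uniformly on $\Sph$ as $L\to\infty$, and the last two assertions follow.

(ii) Up to time $\sigma$ the process stays in the finite set $\{y:|x|/2\le|y|\le3|x|/2\}$, so $E\sigma<\infty$. Also $E\sigma\ge|x|/(3\Lambda)$ for $|x|\ge6$. Fix $L>M$. For large $|x|$, Theorem~\ref{thm:main} and (i) show that on this set
\[
\Delta F_L\le-1+\frac{2M}L,\qquad0\le T-F_L\le\frac{3M^2|x|}{2L}\le\frac{5\Lambda M^2}{L}\,E\sigma .
\]
Dynkin's formula for $F_L$ now yields
\[
E\,T(X^x(\sigma))-T(x)\le\Big(-1+\frac{2M+5\Lambda M^2}{L}\Big)E\sigma ,
\]
and it suffices to take $L$ large.

(iii) Differentiating \eqref{dp} at $t=0$ gives $\langle\nabla T,\delta\rangle=-1$, and Lemma~\ref{lem} applies.
\end{proof}

\begin{remark}
The extra hypothesis in (iii) cannot be dropped, by Example~\ref{ex:cusp}. So the clause about $T$ in \cite[Theorem 1]{JS} is true in the multi-step sense and false, in general, in the one-step sense. By (i), it becomes true in the one-step sense after an arbitrarily small relative change of $T$.
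\end{remark}

\section{Discontinuous drifts}\label{sec:disc}

For drifts that need not be continuous, \cite[Theorem 3]{JS} asserts positive recurrence under the following condition, which we restate in an equivalent form.

\medskip
\noindent Assumption $(A_1)$: for each $x\in\Orth$ there are $\eta\in\R^N$ and $a>0$ such that $\langle\eta,x\rangle>0$, and $\langle\eta,\delta(y)\rangle\le-a$ for all $y\in\Orth$ near $x$.
\medskip

In the plane this assertion also follows quickly from Lemma~\ref{lem}. Pasting local linear Lyapunov functions is the idea of \cite{JS}, following \cite{DW}. We paste their gradients instead, and then integrate.

\begin{theorem}\label{thm:plane}
If $N=2$ and $(A_1)$ holds, then $X$ is positive recurrent.
\end{theorem}

\begin{proof}
Let $e(\theta)=(\cos\theta,\sin\theta)$ for $\theta\in[0,\pi/2]$. By compactness, there are $a>0$, finitely many relatively open intervals $I_k$ covering $[0,\pi/2]$, and vectors $\eta_k$ such that
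\[
\langle\eta_k,e(\theta)\rangle>0,\qquad\langle\eta_k,\delta(e(\theta))\rangle\le-a\qquad(\theta\in I_k).
\]
Take a continuous partition of unity $(\psi_k)$ subordinate to $(I_k)$. The vector $\eta(\theta)=\sum_k\psi_k(\theta)\eta_k$ satisfies both inequalities for every $\theta$. We may therefore write $\eta=b\,(e+g\,e')$ with $b$ and $g$ continuous and $b>0$. Put
\[
G(\theta)=\exp\int_0^\theta g,\qquad F(\rho\,e(\theta))=\rho\,G(\theta).
\]
Then $F$ is positive, $1$-homogeneous and $C^1$, and $\nabla F=G\,(e+g\,e')=(G/b)\,\eta$. Hence $\langle\nabla F,\delta\rangle\le-a\min(G/b)<0$. Lemma~\ref{lem} and Foster's criterion apply.
\end{proof}

\begin{remark}\label{rem:sep}
Suppose that $\delta$ is continuous at $x$, or takes finitely many values near $x$. By strict separation of a compact convex set from $0$, the condition in $(A_1)$ holds at $x$ exactly when no convex combination of the limiting values of $\delta$ at $x$, including $\delta(x)$, is a non-negative multiple of $x$. The first half of \cite[Theorem 4]{JS}, on piece-wise constant drifts, is derived there by checking $(A_1)$ with $N=2$. It thus calls only on the case covered by Theorem~\ref{thm:plane}.
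\end{remark}

\section{Examples}\label{sec:ex}

In these examples the birth rates at the origin may be any positive numbers. All birth rates are positive and $\phi_i(x)>0$ exactly when $x_i>0$, so the processes are irreducible.

\subsection{Smooth drifts}

\begin{example}\label{ex:cusp}
\emph{Under the assumptions of Theorem~\ref{thm:main}, $\Delta T$ may be unbounded above.} Let $N=2$, $r=x_1+x_2$, $w=x_1-x_2$ and $z=w/r$. Define $\delta$ by
\[
\delta_1+\delta_2=-\frac1{1+z^2},\qquad\delta_1-\delta_2=\frac{z-4z^3}{1+z^2}.
\]
Since $\delta_i=1/2$ where $x_i=0$, the rates $\phi_i=Kx_i/r$ and $\lambda_i=\delta_i+\phi_i$ are admissible for a large constant $K$.

Along a trajectory $r$ decreases, and we take it as the variable. Then $v=z^2$ satisfies $dv/dr=-4v(1-2v)/r$. With subscripts $0$ for initial values,
\[
v(r)=\frac{(w_0r_0)^2}{(1-2v_0)\,r^4+2(w_0r_0)^2},\qquad T=\int_0^{r_0}\big(1+v(r)\big)\,dr .
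\]
As $v$ stays between $v_0$ and $1/2$, the trajectory remains in the quadrant and $T\le2r_0$. So Theorem~\ref{thm:main} applies.

On the diagonal, $v\equiv0$ and $T=r_0$. Off the diagonal, $v(r)\ge1/3$ for $r\le\sqrt{|w_0|r_0}$, whence
\[
T\ge r_0+\tfrac13\sqrt{|w_0|r_0}.
\]
Each of the four neighbors $y$ of $(n,n)$ therefore has $T(y)-T(n,n)\ge\frac13\sqrt{2n-1}-1$. The rates at $(n,n)$ do not depend on $n$, so $\Delta T(n,n)\to+\infty$.
\end{example}

\begin{example}\label{ex:three}
\emph{For every $N\ge3$, $(A_1)$ does not imply positive recurrence.} Let $r=x_1+\dots+x_N$ and $p=x/r$. For $i\in\{1,2,3\}$, with $i\pm1$ taken modulo $3$, and for $j>3$, set
\[
\lambda_i=2+p_i+p_{i+1}-p_{i-1},\quad\phi_i=p_i+81p_1p_2p_3,\qquad\lambda_j=1,\quad\phi_j=10Np_j .
\]
Let $P:\R^N\to\R^3$ map $x$ to the component of $(x_1,x_2,x_3)$ orthogonal to $(1,1,1)$. Then $P\delta(x)=r^{-1}\,Px\times(1,1,1)$. This vector is orthogonal to $Px$ and vanishes only if $Px=0$.

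Suppose that $\delta(x)=Ax$ with $A\ge0$. Then $P\delta(x)=A\,Px$ forces $Px=0$, that is, $p_1=p_2=p_3$. Moreover $\delta_j\ge0$ gives $p_j\le1/(10N)$ for $j>3$. Hence $p_1\ge3/10$ and $\delta_1=2-81p_1^3<0$, a contradiction. By Remark~\ref{rem:sep}, $(A_1)$ holds.

The function $H(x)=|Px|$ is convex, so $\Delta H(x)\ge\langle Px,P\delta(x)\rangle/|Px|=0$ when $Px\ne0$. Clearly $\Delta H(x)\ge0$ when $Px=0$ as well. If $X$ were positive recurrent, the hitting time $\zeta$ of $0$ from $e_1$ would have finite mean. Since $H$ is Lipschitz and the rates are bounded, optional stopping would give
\[
0=E\,H(X^{e_1}(\zeta))\ge H(e_1)>0,
\]
which is impossible.
\end{example}

\subsection{Discontinuous drifts}

\begin{example}\label{ex:conv}
\emph{In the plane, $X$ may be positive recurrent although $(A_1)$ fails robustly.} Let $\lambda=(3,3)$ and
\[
\phi(x)=\begin{cases}(1,4),&x_1\ge x_2>0,\\(4,1),&x_2>x_1>0,\end{cases}\qquad
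\phi(x)=\begin{cases}(13,0),&x_1>x_2=0,\\(0,13),&x_2>x_1=0.\end{cases}
\]
The drifts on the two sides of the diagonal are $(2,-1)$ and $(-1,2)$. A convex combination of them is a positive multiple of $(1,1)$, and this persists under small perturbations. The second half of \cite[Theorem 4]{JS} would then rule out positive recurrence.

However, let $F(x)=\min(x_1+3x_2,\,3x_1+x_2)$. At a state $x\neq0$ with $x_1\ge x_2$, the first linear form equals $F$, and it dominates $F$ everywhere. Hence $\Delta F(x)\le\delta_1(x)+3\delta_2(x)=-1$. The case $x_2>x_1$ is symmetric, so $X$ is positive recurrent. Here the diagonal repels the process, and the outward combination of drifts plays no role.
\end{example}

\section{Conclusions}\label{sec:concl}

For bounded $0$-homogeneous rates and a $C^1$ drift, a uniform bound on the hitting time from the unit sphere gives the explicit Lyapunov function \eqref{F}. Positive recurrence then follows from one differentiation and Foster's criterion. The hitting time is the limit of these functions and inherits their drift inequality over many steps, though not always over one. For discontinuous drifts, $(A_1)$ is sufficient in dimension $2$, while in higher dimensions a further assumption is required.

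\end{document}
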